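# THE BEST CHANCES OF RECOVERING A SPARSE REPRESENTATION BY ℓ₁ MINIMIZATION IN LARGE DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal is built from $k\ge2$ columns of an $(n,m)$ dictionary, with uniformly random support and signs. Its representation is sought by $\ell_1$ minimization under a bound on some norm of the reconstruction error. We prove that, for every dictionary, norm and noise, the signed support is missed with probability at least $(Ck)^{-n/(2k-2)}-(k-1)/(m-k+1)$, where $C$ is an absolute constant. We also construct dictionaries that attain this exponent in the absence of noise. When $k\to\infty$, $n/k$ outgrows every power of $\ln k$ and $m\ge k^{n/k}$, the least possible failure probability is thus $k^{-(1/2+o(1))n/k}$. In the same range, this gives the sharp exponent in the upper bound problem for the faces of centrally symmetric polytopes. The Euclidean criterion does far worse. For normalized columns, fixed $k\le n$ and $m\to\infty$, the proportion of supports on which its recovery condition holds for all signs is at most $e^{-k(k-1)/(2n)}+o(1)$.

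## 1. INTRODUCTION

This paper asks how rarely $\ell_1$ minimization can fail to identify a sparse representation, when both the dictionary and the reconstruction criterion are chosen as well as possible.

Let $A$ be a real $(n,m)$-matrix with columns $a_j$. We observe $b=Ax_o+e$, where $x_o$ has $k$ non-zero entries and $e$ is noise. Following [1], $\bar x_o$ collects these entries, $\bar A_o$ the corresponding columns and $\bar{\bar A}_o$ the other columns. The support of a vector together with its signs is called its *pattern*.

When $e=0$ and $\bar A_o$ has full column rank, $x_o$ is the unique optimum of

$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=b \tag{LP}$$

as soon as some vector $d$ satisfies [2]

$$\bar A_o^Td=\operatorname{sign}(\bar x_o),\qquad \|\bar{\bar A}_o^Td\|_\infty<1. \tag{1}$$

To allow for noise, one chooses a norm, the *criterion*, and solves

$$\min_x\|x\|_1\quad\text{subject to}\quad\|Ax-b\|\le\rho. \tag{Opt}$$

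*Recovery* then means that the optimum has the pattern of $x_o$. For the $\ell_p$ criterion, $e=0$ and small $\rho$, the recovery condition of Fuchs [1] is that (1) hold for a vector

$$d\in\arg\min\{\|d\|_q:\ \bar A_o^Td=\operatorname{sign}(\bar x_o)\},\qquad 1/p+1/q=1. \tag{2}$$

An example in [1] shows that one criterion can succeed where another fails.

We measure the chances of recovery by drawing the pattern of $x_o$ uniformly among the $2^k\binom mk$ possibilities. Theorem 1 states that, for $2\le k\le m$ and for every dictionary, criterion, noise and $\rho$,

$$\Pr(\text{failure})\ \ge\ (Ck)^{-\frac{n}{2(k-1)}}-\frac{k-1}{m-k+1}.$$

For instance, if $n/k$ is bounded and $m$ is a sufficiently large power of $k$, no design makes the failure probability decay faster than polynomially in $k$.

Theorem 2 gives a matching construction for noiseless recovery, by (LP) or by (Opt) with a suitable criterion. Together they show that the least failure probability is

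$$k^{-(1/2+o(1))\,n/k}\qquad\text{when}\quad k\to\infty,\quad\frac{\ln(n/k)}{\ln\ln k}\to\infty,\quad m\ge k^{n/k}. \tag{3}$$

In this range, a failure probability $\eta$ that is guaranteed for every dictionary size costs $(2+o(1))\,k\ln(1/\eta)/\ln k$ observations. Section 3 compares this with the Euclidean criterion.

## 2. PROBLEM FORMULATION

### 2.1. Previous results

The analysis of [1] was extended to noisy observations and the $\ell_1$ and $\ell_\infty$ criteria in [3]. These works treat a given dictionary and a given signal.

For strongly redundant Gaussian dictionaries, (LP) recovers most patterns only when $n$ exceeds about $2k\ln(m/n)$ [4]. For every dictionary with $m\ge2n$, recovery of all patterns of size $k\ge 2$ requires $n$ of order at least $k\ln(m/n)$ [5]. Failures are therefore unavoidable in large dictionaries, and the question is how few there can be.

This question has a geometric form. The patterns recovered by (LP) correspond to the simplicial faces of the polytope $\operatorname{conv}\{\pm a_j\}$ [6]. Let $f_{\max}$ be the largest number of $(k-1)$-dimensional faces of a centrally symmetric $n$-polytope with $2m$ vertices, and put

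$$\varphi(n,m,k)=1-\frac{f_{\max}}{2^k\binom mk}.$$

For $3\le k\le n/2$ and $m\to\infty$, Barvinok and Novik [7] and Barvinok, Lee and Novik [8] proved, respectively, the two bounds

$$2^{-n}-o(1)\ \le\ \varphi\ \le\ k^2\,2^{-3n/(20k^22^k)}+o(1).$$

The second is obtained by replacing each vertex of a neighborly polytope by a cluster. Applied to the polytopes of [5], this idea gives $k^2e^{-cn/k}$. These methods leave the exponent $n^{-1}\ln(1/\varphi)$ anywhere between $c/k$ and $\ln2$.

Novik [9, Problem 4.7] asks for the limit as $m\to\infty$, or at least for better bounds. We improve both sides for large $k$ and show that, in the range (3), the exponent is asymptotic to $(\ln k)/(2k)$.

### 2.2. Optimality conditions

Call a pattern *admissible* if some $d$ satisfies

$$\bar A_o^Td=\operatorname{sign}(\bar x_o),\qquad\|A^Td\|_\infty\le1. \tag{4}$$

Call a support $S$ *safe* if it has the null space property [10]:

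$$\|h_S\|_1<\|h_{S^c}\|_1\quad\text{for all }h\in\ker A\setminus\{0\}.$$

Let $\eta_k(A)$ be the proportion of patterns of size $k$ that are not admissible, and $\bar\eta_k(A)$ the proportion of supports of size $k$ that are not safe. On the range of $A$, define the norm $\|y\|_A=\min\{\|z\|_1:Az=y\}$.

The following facts are elementary. See [11] for related statements on the Lasso.

**Lemma 1.**

(a) For every $b$, $\rho$ and criterion, each optimum of (Opt) has an admissible pattern.

(b) If $x_o$ has a safe support and $e=0$, then $x_o$ is the unique optimum of (LP). With the criterion $\|\cdot\|_A$ and $\rho<\min_i|\bar x_{o,i}|$, each optimum of (Opt) has the pattern of $x_o$.

(c) If $x_o$ has a safe support, then for any fixed criterion the optima of (Opt) tend to $x_o$ when $\|e\|\le\rho\to0$.

**Proof.** An optimum has the least $\ell_1$ norm among vectors with the same image. Linear programming duality gives (4), which proves (a).

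If $S$ is the safe support of $x_o$ and $0\ne h\in\ker A$, then

$$\|x_o+h\|_1\ge\|x_o\|_1-\|h_S\|_1+\|h_{S^c}\|_1>\|x_o\|_1 .$$

This proves uniqueness. With the criterion $\|\cdot\|_A$, the point $(1-\rho/\|x_o\|_1)x_o$ is feasible. An optimum $x$ thus has $\|x\|_1\le\|x_o\|_1-\rho$, and $A(x+z)=b$ for some $z$ with $\|z\|_1\le\rho$. By uniqueness, $x+z=x_o$ and $\|x\|_1+\|z\|_1=\|x_o\|_1$. Hence $x$ vanishes outside $S$ and differs from $x_o$ by at most $\rho$ in each entry. This proves (b).

In (c), $x_o$ is feasible, so the optima have $\ell_1$ norm at most $\|x_o\|_1$. All their limit points therefore solve the noiseless (LP). $\square$

Thus $\eta_k(A)\le\bar\eta_k(A)$. Every criterion fails with probability at least $\eta_k(A)$, and one criterion fails, without noise, with probability at most $\bar\eta_k(A)$. By (c), the latter bound also holds for any criterion under sufficiently small noise if one keeps the $k$ largest entries of the optimum.

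### 2.3. A bound valid for every dictionary

We need to divide the boundary of a convex body into few, almost flat pieces. The next lemma is a form of the economical covering theorem of Arya, da Fonseca and Mount [12], and uses Macbeath regions as they do. We include a short proof based on Minty's change of variables [13].

Write $|K|$ for the volume of $K\subset\mathbb R^n$, $K^\circ$ for its polar and $v_n$ for the volume of the Euclidean unit ball. We use three classical results, with absolute constants $c,C>0$.

- Every symmetric convex body has an invertible linear image $K$ such that $K$ and $K^\circ$ are each covered by $C^n$ Euclidean unit balls (Milman; see [14]).
- Every symmetric convex body $M$ satisfies $|M||M^\circ|\ge c^nv_n^2$ (Bourgain and Milman; see [14]).
- Every convex body $L$ satisfies $|L-L|\le4^n|L|$ (Rogers and Shephard [15]).

**Lemma 2.** There is an absolute constant $C_1\ge1$ with the following property. For every symmetric convex body $K\subset\mathbb R^n$ and $0<\omega\le1$, the boundary of $K$ can be divided into at most $(C_1/\omega)^{n/2}$ classes such that, for $y,y'$ in the same class,

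$$d\in K^\circ,\quad d^Ty'=1\quad\Longrightarrow\quad d^Ty\ge1-3\omega. \tag{5}$$

**Proof.** The statement is linearly invariant, so assume that $K$ has Milman's covering property. Put $K'=(1+\omega)K$ and

$$F(z,d)=\max_{w\in K'}d^T(w-z).$$

This function is affine in $z$ and sublinear in $d$. For $y\in\partial K$, let

$$M_y=(K'-y)\cap(y-K'),\qquad L_y=(K'-y)^\circ=\{d:F(y,d)\le1\}.$$

Since $K'-y\supseteq\omega K$, we have $M_y\supseteq\omega K$ and $\omega L_y\subseteq K^\circ$. Also $|d^Tv|\le F(y,d)$ for $v\in M_y$, so

$$\tfrac23F(y,d)\le F(z,d)\le\tfrac43F(y,d)\qquad\text{for }z\in y+\tfrac13M_y. \tag{6}$$

Choose a maximal family $y_1,\dots,y_N\in\partial K$ for which the sets $y_i+\frac13M_{y_i}$ are disjoint. Assign each $y\in\partial K$ to an index $i$ whose set meets $y+\frac13M_y$. By (6), $F(y,\cdot)$ and $F(y_i,\cdot)$ are within a factor $2$ of each other. Two points of one class therefore satisfy $F(y,\cdot)\le4F(y',\cdot)$. Under the hypothesis of (5), this reads $1+\omega-d^Ty\le4\omega$, as required.

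It remains to bound $N$. Take $d_i\in K^\circ$ with $d_i^Ty_i=1$, so that $F(y_i,d_i)=\omega$. The sets

$$Z_i=(y_i+\tfrac13M_{y_i})\times(d_i+\omega L_{y_i})$$

are disjoint. By (6) and sublinearity, they lie in

$$Z=\{(z,d)\in K'\times2K^\circ:\ F(z,d)\le3\omega\}.$$

Since $M_y^\circ=\operatorname{conv}(L_y\cup-L_y)\subseteq L_y-L_y$, each has volume at least $(c\omega/12)^nv_n^2$.

Suppose that $(z,d),(z',d')\in Z$ and $z+d=z'+d'$. Then

$$\|z-z'\|_2^2=d^T(z'-z)+d'^T(z-z')\le6\omega.$$

The map $(z,d)\mapsto(z,z+d)$ preserves volume, so Fubini's theorem gives

$$|Z|\le(6\omega)^{n/2}v_n\,|2K+2K^\circ|\le(6\omega)^{n/2}(4C^2)^nv_n^2.$$

Dividing by the lower bound on $|Z_i|$ proves the lemma. $\square$

**Theorem 1.** There is an absolute constant $C$ such that, for every $(n,m)$-matrix $A$ and $2\le k\le m$,

$$\eta_k(A)\ge(Ck)^{-\frac n{2(k-1)}}-\frac{k-1}{m-k+1}.$$

**Proof.** The case $A=0$ is trivial. Otherwise, work in the range of $A$ with $K=\operatorname{conv}\{\pm a_j\}$, whose polar is $\{d:\|A^Td\|_\infty\le1\}$.

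Put $s=k-1$. Regard a pattern $P$ of size $s$ as a set of signed indices $(j,\sigma)$, and associate with it the point

$$y_P=\frac1s\sum_{(j,\sigma)\in P}\sigma a_j .$$

If $P$ is admissible, then $y_P\in\partial K$. Classify the admissible patterns by Lemma 2 with $\omega=1/(2s)$, and put all the others in one additional class. There are $N\le(Ck)^{n/2}$ classes.

Let $P,P'$ belong to the same class, and let $(j,\sigma)\in P$ with $j$ outside the support of $P'$. We claim that

$$P'\cup\{(j,-\sigma)\}\quad\text{is not admissible.} \tag{7}$$

This is clear if $P'$ is not admissible. Otherwise, a vector $d$ satisfying (4) for the enlarged pattern would have $d^Ty_{P'}=1$ and $\sigma a_j^Td=-1$. The second equality gives $d^Ty_P\le1-2/s$. By (5), the first gives $d^Ty_P\ge1-3/(2s)$. This proves (7).

Consider a class containing a proportion $f$ of the patterns of size $s$. Let $V$ be the set of signed indices occurring in its members. Then

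$$\frac{|V|^s}{s!}\ge f\,2^s\binom ms\ge f\,\frac{(2(m-s))^s}{s!},$$

so $|V|\ge2(m-s)f^{1/s}$.

A member of this class has $2(m-s)$ extensions to a pattern of size $k$. By (7), at least $|V|-2s$ of them are not admissible. A uniform extension of a uniform pattern is uniform. Hence, by convexity,

$$\eta_k(A)\ge\sum_{\text{classes}}f^{1+1/s}-\frac s{m-s}\ge N^{-1/s}-\frac s{m-s}.\qquad\square$$

### 2.4. Dictionaries that attain the bound

Each column will receive a random *label* $(c,u)$. Here $c$ is a *bucket*, and $u$ belongs to a $\delta$-separated set on a sphere of dimension close to $n/k$.

When a bucket contains only one column of the support, the curvature of the sphere distinguishes its label from the others, with a margin of order $\delta^2$. A few buckets contain several such columns. Additional rows force any null vector that exploits them to carry almost $k$ times more mass in the other occupied buckets. Those margins add up, so $\delta$ can be almost as small as $k^{-1/2}$. The remaining obstacle is a coincidence of labels, which has probability at most about $\delta^{n/k}$.

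Fix $0<\varepsilon\le1/10$ and write $\nu=n/k$ and $\lambda=\ln k$. Throughout this subsection, $\nu\ge\lambda^{20/\varepsilon}$ and $k$ is sufficiently large in terms of $\varepsilon$ alone. Put

$$B=\lceil e^{\nu/\lambda}\rceil,\qquad r=\lfloor(1-4\varepsilon)\nu\rfloor,\qquad\delta=k^{-1/2+\varepsilon},\qquad\theta=\lambda^{-3},$$

$$D=\lceil\nu\lambda^{11}\rceil,\qquad Q=\lfloor k\lambda^{-12}\rfloor,\qquad\Lambda=\lambda^{20},\qquad\Gamma=\lceil\Lambda^{1/\varepsilon}\rceil\le\nu+1.$$

The buckets are $c=1,\dots,B$.

**Lemma 3.** There are vectors $g_c$ of length $\lfloor\varepsilon n/2\rfloor$ and $(\lfloor(1-\varepsilon)n\rfloor,r)$-matrices $H_c$ such that, for every set $T$ of at most $k$ buckets,

$$\sum_c\alpha_cg_c=0\ \Longrightarrow\ \sum_{c\in T}|\alpha_c|\le\frac18\sum_{c\notin T}|\alpha_c|,$$

$$\sum_cH_cz_c=0\ \Longrightarrow\ \sum_{c\in T}\|z_c\|_2\le15\varepsilon^{-3/2}\sum_{c\notin T}\|z_c\|_2.$$

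**Proof.** We use the standard argument of [16]. Suppose that every matrix formed by $k+s$ blocks has its singular values in $[\mu_-,\mu_+]$. For a null vector $z$, sort the blocks outside $T$ by decreasing norm into groups $T_1,T_2,\dots$ of size $s$. Then

$$\mu_-\|z_{T\cup T_1}\|_2\le\mu_+\sum_{i\ge2}\|z_{T_i}\|_2\le\frac{\mu_+}{\sqrt s}\sum_{c\notin T}\|z_c\|_2.$$

This gives an implication of the stated form with constant $(\mu_+/\mu_-)\sqrt{k/s}$.

Take independent standard Gaussian entries. For $N\ge N'$, the singular values of an $(N,N')$ Gaussian matrix lie within $\sqrt{N'}+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [17]. For $s\le600k$, there are only $e^{O(n/\lambda)}$ choices of blocks. A union bound therefore applies when $t$ is a fixed multiple of $\sqrt n$.

For the $g_c$, take $s=600k$ and $t=\sqrt N/4$. Then $\mu_+/\mu_-\le3$, and $3/\sqrt{600}<1/8$.

For the $H_c$, take $s=\lceil\varepsilon k\rceil$ and $t=\varepsilon\sqrt n/4$. Since $(k+s)r\le(1-2\varepsilon)n$, we may use $\mu_-=\varepsilon\sqrt n/5$ and $\mu_+=3\sqrt n$. $\square$

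Fix a $\delta$-separated set $\mathcal U$ of $\lceil\delta^{1-r}\rceil$ unit vectors in $\mathbb R^r$. To obtain one, note that a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{r-1}$ has at least this size, and lift it to a hemisphere.

Also fix signs $\sigma_t(u)$, for $1\le t\le D$ and $u\in\mathcal U$, such that

$$\Big|\frac1D\sum_t\sigma_t(u)\sigma_t(u')\Big|\le\frac\theta2\qquad(u\ne u'). \tag{8}$$

They exist by Hoeffding's inequality, because $|\mathcal U|\le e^{\nu\lambda}$ and $D\theta^2\ge\nu\lambda^5$.

Now make the following choices independently and uniformly. Each index $j\le m$ receives a label $(c,u)\in\{1,\dots,B\}\times\mathcal U$. In each *round* $t\le D$, each bucket $c$ receives a *slot* $\pi_t(c)\in\{1,\dots,Q\}$.

The column $a_j$ with label $(c,u)$ is formed by stacking:

1. the vector $g_c$;
2. the vector $H_cu$;
3. for each round $t$, the vector of $\mathbb R^Q$ with $\sigma_t(u)$ in position $\pi_t(c)$ and zeros elsewhere;
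4. the $3k$ numbers $\zeta_{c,u}^{\,i}\,j^{\,l}$, for $0\le i<k$ and $0\le l\le2$, where the $\zeta_{c,u}$ are fixed distinct positive reals.

Part 3 is a sparse hashing matrix, which we analyze by expansion in the spirit of [18]. Part 4 implements the clustering idea of [8].

The number of rows is at most $(1-\varepsilon/2)n+2n/\lambda+3k<n$. Scale the matrix so that all columns have Euclidean norm at most one. Add one row that makes these norms equal to one, and pad with zero rows. These operations do not enlarge the kernel.

Given a support $S$ of size $k$, call a bucket *occupied* if it contains an index of $S$. Call $S$ *regular* if the following conditions hold.

- **(R1)** The labels of $S$ are distinct, and more than $k-2\lambda^2$ buckets are occupied.
- **(R2)** Any two distinct buckets share a slot in at most $\lambda^{-9}D$ rounds.
- **(R3)** For each occupied bucket, there are at most $\theta D/16$ rounds in which its slot contains more than $\lambda^{16}$ other occupied buckets.
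- **(R4)** Let $X\subseteq Y$ be sets of occupied buckets with $|Y|\le\min(\Gamma|X|,\theta Q/200)$. There are at most $\theta D|X|/16$ pairs $(c,t)$, with $c\in X$, for which $c$ shares its slot with another member of $Y$ in round $t$.

**Lemma 4.** A fixed support is regular with probability at least $1-\delta^{r-1}$.

**Proof.** Two of its labels coincide with probability at most $k^2/(B|\mathcal U|)\le\delta^{r-1}/2$. Expose its buckets one at a time. The probability of at least $2\lambda^2$ repetitions is at most $(k^2/B)^{2\lambda^2}\le e^{-\nu\lambda}$.

Condition on the labels. We use the Chernoff bound $\Pr(Z\ge z)\le2^{-z}$, valid for a binomial variable $Z$ and $z\ge6\,\mathbb EZ$.

Condition (R2) fails with probability at most $B^22^{-\nu\lambda^2}\le e^{-\nu\lambda}$.

For (R3), Markov's inequality bounds the probability of overcrowding in one round by $k/(Q\lambda^{16})\le\theta/100$. The rounds are independent, so (R3) fails with probability at most $k2^{-\theta D/16}\le e^{-\nu\lambda}$.

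For (R4), fix $X,Y$ with $|X|=x\ge1$. In each round, expose $Y\setminus X$ first and then the members of $X$ one at a time. Each member of $X$ lands in an already used slot with conditional probability at most $\theta/200$. The number of pairs counted in (R4) is at most twice the number of these events. It thus exceeds $\theta Dx/16$ with probability at most $2^{-\theta Dx/32}$.

There are at most $k^{(\Gamma+1)x}\le e^{4\nu\lambda x}$ choices of $X,Y$, and $\theta D\ge\nu\lambda^8$. Summing over $x$ bounds the probability that (R4) fails by $e^{-\nu\lambda}$.

Finally, $4e^{-\nu\lambda}\le\delta^{r-1}/2$. $\square$

**Lemma 5.** Every regular support is safe.

**Proof.** Let $Ah=0$ and $\|h_S\|_1\ge\|h_{S^c}\|_1$. We show that $h=0$.

Let $f(c,u)$ be the sum of the $h_j$ with label $(c,u)$. Let $\Sigma$ be the set of labels of $S$, and $J$ the set of indices whose labels are not in $\Sigma$. The triangle inequality gives

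$$\|f_\Sigma\|_1\ge\|h_S\|_1-\|h_{S^c}\|_1+\|h_J\|_1\ge\|h_J\|_1\ge\|f_{\Sigma^c}\|_1. \tag{9}$$

The first two steps prove that $f=0$.

*Step 1: an upper bound on the mass.* Write $w_c=\sum_u|f(c,u)|=w_c^++w_c^-$, where $w_c^+$ is the contribution of the labels in $\Sigma$. Let $T$ be the set of occupied buckets and $W=\sum_{c\notin T}w_c$. By (9),

$$W\le\sum_{c\in T}(w_c^+-w_c^-). \tag{10}$$

Put $\kappa=\varepsilon^{3/2}/120$ and $\tau=\kappa\delta^2/2$, and define

$$\alpha_c=\sum_uf(c,u),\qquad z_c=\sum_uf(c,u)\,u,\qquad\beta_c=|\alpha_c|+\kappa\|z_c\|_2.$$

Both $|\alpha_c|$ and $\|z_c\|_2$ are at most $w_c$. Parts 1 and 2 of the matrix and Lemma 3 give

$$\sum_{c\in T}\beta_c\le W/4. \tag{11}$$

Let $\mathcal P$ be the set of occupied buckets with $\max_u|f(c,u)|\ge\theta w_c$. Let $\Delta=\max_{c\in\mathcal P}w_c$, with $\Delta=0$ if $\mathcal P$ is empty. We bound the terms of (10) in three cases.

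First, let $c\in T\setminus\mathcal P$. By (R1), this bucket contains at most $4\lambda^2$ labels of $\Sigma$. Hence $w_c^+\le4\lambda^2\theta w_c\le w_c/4$, and

$$w_c^+-w_c^-\le-w_c/2.$$

Second, let $c\in\mathcal P$ contain exactly one label $(c,u_c)$ of $\Sigma$. We have

$$(1-\kappa)\alpha_c+\kappa u_c^Tz_c=\sum_uf(c,u)\Big(1-\frac\kappa2\|u-u_c\|_2^2\Big).$$

The coefficient on the right equals $1$ at $u_c$ and lies in $[0,1-\tau]$ elsewhere. Thus $w_c^+\le\beta_c+(1-\tau)w_c^-$. In particular $w_c^-\ge(w_c-\beta_c)/2$, and so

$$w_c^+-w_c^-\le2\beta_c-\tau w_c/2.$$

Third, let $c\in\mathcal P$ contain several labels of $\Sigma$. There are at most $2\lambda^2$ such buckets by (R1), and each satisfies

$$w_c^+-w_c^-\le w_c\le2\Delta-\tau w_c/2.$$

Substituting these bounds into (10) and using (11), we obtain

$$\sum_{c\notin\mathcal P}w_c+\tau\sum_{c\in\mathcal P}w_c\le8\lambda^2\Delta. \tag{12}$$

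If $\Delta=0$, then $f=0$. Suppose otherwise, and scale $h$ so that $\Delta=1$.

*Step 2: the mass must spread.* Put $\xi_c(t)=\sum_uf(c,u)\sigma_t(u)$, so that $|\xi_c(t)|\le w_c$. Part 3 of the matrix says that the $\xi_c(t)$ sum to zero over each slot of each round.

For $c\in\mathcal P$, correlate $\xi_c$ with the signs of a $u$ that maximizes $|f(c,u)|$. By (8),

$$\frac1D\sum_t|\xi_c(t)|\ge\theta w_c/2.$$

Consequently,

$$|\xi_c(t)|\ge\theta w_c/4\quad\text{in at least }\theta D/4\text{ rounds.} \tag{13}$$

Let $\mathcal P_l=\{c\in\mathcal P:w_c\ge\Lambda^{-l}\}$. We claim that

$$|\mathcal P_l|\ge\Gamma^l\qquad\text{whenever}\quad\Gamma^l\le\theta Q/200. \tag{14}$$

This holds for $l=0$. Assume that it holds for $l$, that $\Gamma^{l+1}\le\theta Q/200$, and that $Y=\mathcal P_{l+1}$ has fewer than $\Gamma^{l+1}$ members. Choose $X\subseteq\mathcal P_l$ of size $\Gamma^l$.

By (13), (R3) and (R4), at least $\theta D\Gamma^l/8$ pairs $(c,t)$ with $c\in X$ have all of the following properties:

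- $|\xi_c(t)|\ge\theta\Lambda^{-l}/4$;
- the slot of $c$ contains no other member of $Y$;
- this slot contains at most $\lambda^{16}$ other occupied buckets.

These pairs correspond to distinct rows of the matrix. In each such row, the other buckets of $\mathcal P$ have total mass at most $\lambda^{16}\Lambda^{-l-1}\le\theta\Lambda^{-l}/8$. Since the row sums to zero, its buckets outside $\mathcal P$ have total mass at least $\theta\Lambda^{-l}/8$.

A bucket outside $\mathcal P$ occurs in at most $D$ of these rows. When $l=0$, it occurs in at most $\lambda^{-9}D$ of them, by (R2). Summing over the rows gives

$$\sum_{c\notin\mathcal P}w_c\ge\frac{\theta^2}{64}\times\begin{cases}\lambda^9,&l=0,\\(\Gamma/\Lambda)^l,&l\ge1.\end{cases}$$

Both values are at least $\lambda^3/64>8\lambda^2$, contradicting (12). This proves (14).

Take the largest $l$ allowed in (14). Since $\Lambda\le\Gamma^\varepsilon$,

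$$\sum_{c\in\mathcal P}w_c\ge(\Gamma/\Lambda)^l\ge\Big(\frac{\theta Q}{200\,\Gamma}\Big)^{1-\varepsilon}=k^{1-\varepsilon-o(1)}.$$

But (12) bounds this sum by $8\lambda^2/\tau=k^{1-2\varepsilon+o(1)}$. Neither expression depends on $n$ or $m$. For large $k$ they are incompatible, so $f=0$.

*Step 3: columns with equal labels.* Now (9) gives $h_J=0$, so $h$ is carried by the $k$ labels of $\Sigma$. By part 4 of the matrix and the invertibility of a Vandermonde matrix, the indices with any one of these labels satisfy

$$\sum_jh_j=\sum_jjh_j=\sum_jj^2h_j=0. \tag{15}$$

Let $i$ be the unique member of $S$ with that label. The first equation gives $|h_i|\le\sum_{j\ne i}|h_j|$. Since $\|h_S\|_1\ge\|h_{S^c}\|_1$, equality holds for every label. The non-zero $h_j$ with this label and $j\ne i$ therefore have one sign. But (15) gives $\sum_j(j-i)^2h_j=0$, so they all vanish, and so does $h_i$. $\square$

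**Theorem 2.** For each $0<\varepsilon\le1/10$ there is $k_0(\varepsilon)$ with the following property. If $k\ge k_0(\varepsilon)$ and $n\ge k(\ln k)^{20/\varepsilon}$, then for every $m\ge k$ there is an $(n,m)$-matrix $A$ with unit Euclidean columns such that

$$\bar\eta_k(A)\le k^{-(1/2-4\varepsilon)n/k}.$$

**Proof.** By Lemmas 4 and 5, the random matrix above has $\mathbb E\,\bar\eta_k(A)\le\delta^{r-1}$, so some realization satisfies this bound. Moreover,

$$(\tfrac12-\varepsilon)(r-1)\ge(\tfrac12-3\varepsilon)\nu-1\ge(\tfrac12-4\varepsilon)\nu.\qquad\square$$

### 2.5. The optimal exponent

**Corollary.** Let $k\to\infty$, with $\ln(n/k)/\ln\ln k\to\infty$ and $m\ge k^{n/k}$. Then each of

$$\min_A\eta_k(A),\qquad\min_A\bar\eta_k(A),\qquad\varphi(n,m,k)$$

equals $k^{-(1/2+o(1))n/k}$.

**Proof.** The subtracted term in Theorem 1 is at most $2k^{1-n/k}$ and is negligible. Theorem 2 eventually applies for each fixed $\varepsilon$. This treats the first two quantities, and we show that $\varphi$ lies between their bounds.

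Consider a centrally symmetric polytope with vertices $\pm a_j$. Each $(k-1)$-face contains $k$ affinely independent vertices. They determine the face and form an admissible pattern. Hence $\varphi\ge\min_A\eta_k(A)$.

Conversely, a support $S$ is safe when $\ker A$ misses the compact set

$$\{h:\|h\|_1=1,\ \|h_S\|_1\ge\|h_{S^c}\|_1\}.$$

This condition is open in $A$. We may therefore perturb the matrix of Theorem 2 so that its unit columns span $\mathbb R^n$ and are pairwise non-collinear. All $2m$ points $\pm a_j$ are then vertices, and each safe support supplies $2^k$ distinct $(k-1)$-faces [6]. $\square$

## 3. AN ILLUSTRATIVE EXAMPLE

We now examine the Euclidean criterion. Call a support *2-safe* if its columns are independent and, for every choice of signs, (1) holds with

$$d=\bar A_o^{+T}\operatorname{sign}(\bar x_o).$$

This is the condition of [1] for $p=2$, required for all signs. It coincides with Tropp's exact recovery condition [19].

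Take $n'=\lfloor n/2\rfloor\ge k$ mutually orthogonal planes, and distribute $m$ pairwise non-collinear unit columns evenly among them. If a support meets each plane at most once, then $d$ is the sum of its signed columns and (1) holds. As $m\to\infty$, the proportion of these supports tends to

$$\prod_{i=1}^{k-1}\Big(1-\frac i{n'}\Big).$$

This is the probability that $k$ people have distinct birthdays in a year of $n'$ days. No dictionary with unit columns can gain more than about a factor two in the length of that year.

**Theorem 3.** Fix $2\le k\le n$. As $m\to\infty$, uniformly over $(n,m)$-matrices with unit Euclidean columns, the proportion of 2-safe supports of size $k$ is at most

$$\prod_{i=1}^{k-1}\Big(1-\frac in\Big)+o(1).$$

**Proof.** We first discard a negligible set of supports. Fix a pattern of size $k-1$ with independent columns. Let $d_0$ be its vector (2) for $p=2$, and let $\Pi$ project onto the orthogonal complement of its columns. Adding an independent signed column $v$ changes $d_0$ into

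$$d_v=d_0+\alpha\Pi v,\qquad\alpha=\frac{1-v^Td_0}{\|\Pi v\|_2^2}.$$

Suppose that $v,v'$ have different indices and both give 2-safe supports. Then

$$\gamma=1-v^Td_{v'}=\alpha\|\Pi v\|_2^2-\alpha'v^T\Pi v'>0,$$

and likewise $\gamma'=1-v'^Td_v>0$. Also

$$\alpha\gamma+\alpha'\gamma'=\|\alpha\Pi v-\alpha'\Pi v'\|_2^2\ge0.$$

If $\alpha,\alpha'\le0$, both must vanish, which contradicts $\gamma>0$. Thus at most one index $j$ gives a 2-safe support while having $|a_j^Td_0|\ge1$. Discard all supports obtained in this way. There are at most $2^{k-1}\binom m{k-1}=o(m^k)$ of them.

Let $S$ be a remaining 2-safe support. By convexity in the sign vectors, for every index $l$ and every non-zero $y$ in the span of the columns indexed by $S\setminus\{l\}$,

$$|a_l^Ty|<\max_{i\in S\setminus\{l\}}|a_i^Ty|.$$

Take $y=a_i\pm a_j$ with distinct $i,j\in S$. The maximum of $|a_l^Ty|$ over all $l$ is then attained at $i$ or $j$, where it equals $1\pm a_i^Ta_j=a_i^Ty$. Using both signs gives

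$$|(a_i-a_l)^Ta_j|\le(a_i-a_l)^Ta_i=\tfrac12\|a_i-a_l\|_2^2\qquad\text{for all }l. \tag{16}$$

Join two indices when they lie in a common remaining support. Non-isolated vertices of this graph have distinct columns. We claim that, for some $L=L(n)$, the graph contains no complete $(n+1)$-partite graph with parts of size $L$.

Suppose that it does. Put $\omega=1/(4n)$ and fix a finite $\omega$-net of the unit sphere. In each part, color a pair $i<j$ by a net point within $\omega$ of the direction of $a_j-a_i$. For large $L$, Ramsey's theorem gives indices $i_0<\dots<i_{8n}$ whose pairs all have one color $u$.

Let $z=a_{i_{8n}}-a_{i_0}$, and let $w$ be the shortest of the $8n$ consecutive differences. The component of each difference along $u$ is at least half its length. Hence $\|w\|_2\le\omega\|z\|_2$.

For two parts with $\|z\|_2\le\|z'\|_2$, two applications of (16) give

$$|w^Tz'|\le\|w\|_2^2\le\omega\|w\|_2\|z'\|_2.$$

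Their colors therefore satisfy $|u^Tu'|\le3\omega<1/n$. The $n+1$ colors have a strictly diagonally dominant Gram matrix, which is impossible in $\mathbb R^n$. This proves the claim.

A graph on $m$ vertices that excludes a fixed graph of chromatic number $n+1>k$ has at most $(1+o(1))\binom nk(m/n)^k$ cliques of size $k$ [20]. Every remaining support is such a clique. Dividing by $\binom mk$ completes the proof. $\square$

For instance, take $k$ large and $n=\lceil k^{3/2}\rceil$, and then take $m$ sufficiently large. On the dictionary of Theorem 2, the criterion $\|\cdot\|_A$ recovers all noiseless signals on almost every support. On every dictionary of that size with unit columns, the proportion of 2-safe supports is at most $e^{-(1/2-o(1))\sqrt k}$.

## 4. CONCLUSIONS AND PERSPECTIVES

We have bounded the failure probability of $\ell_1$ recovery from below for all dictionaries and criteria. In the range (3), the bound has the sharp exponent for noiseless recovery and for the missing faces of centrally symmetric polytopes. The constant $1/2$ has the same origin in both proofs: a cap of height $1/k$ on a curved surface has width of order $k^{-1/2}$.

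The construction is asymptotic. Its constant $k_0$ is very large, and Lemma 1(c) gives no quantitative noise tolerance. We have not determined the exponent when $n/k$ is bounded by a fixed power of $\ln k$, or when $m$ lies between the range of uniform recovery and about $k^{n/(2k)}$. We also do not know whether an analogue of Theorem 3 holds for the $\ell_p$ criteria with $p\ne2$.
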